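# A SHARP THRESHOLD FOR THE SPURIOUS MODES OF THE VARIABLE BANDWIDTH KERNEL ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract:** *The variable bandwidth estimator of the mode is the highest peak of a kernel estimator whose bandwidth at $X_i$ is $h\tilde f(X_i)^{-\alpha}$. This paper asks when that peak is the only one on the whole line. The kernel is Gaussian, and $\tilde f$ is a Gaussian pilot with bandwidth $b$ computed from the same sample. The density is positive and smooth, with von Mises tails of extreme value index $\xi\ge0$. The bandwidths are $h\approx n^{-\gamma}$ and $b\approx n^{-\beta}$, where $0<\gamma<1/3$ and $\gamma/2<\beta<1-2\gamma$. It is shown that, with probability tending to one, the tails contain no mode if $\alpha(1-\beta)-\gamma>\xi$, and polynomially many modes if $\alpha(1-\beta)-\gamma<\xi$. For $\xi>0$ the critical window is located and a Poisson limit is obtained in it. Above the threshold, and when $5\gamma<1$ and $4\gamma+\beta<1$, the estimator has exactly as many modes as the density, with probability tending to one.*

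***Keywords:*** *Variable bandwidth, square root law, number of modes, extreme value index, Poisson limit.*

## 1. Introduction

Parzen (1962) estimated the mode of a density $f$ by maximizing a kernel estimator with a single bandwidth. Salha (2009) proposed maximizing the variable bandwidth estimator of Abramson (1982) and Silverman (1986) instead. In that estimator the kernel at $X_i$ is widened by the factor $\tilde f(X_i)^{-\alpha}$, where $\tilde f$ is a pilot and $0\le\alpha\le1$. In practice the maximizer is found by climbing from some starting point, so it matters whether there are other peaks.

For a single bandwidth $h$, the number of modes was studied by Mammen, Marron and Fisher (1992) and Mammen (1995), for compactly supported data or on a compact interval. Hall and York (2001) restricted the test of unimodality to a compact interval because of false modes in the tails. On the whole line, Geshkovski, Rigollet and Sun (2024) showed that for normal data and $n^{-1+c}\le h\le n^{-c}$ the Gaussian kernel estimator has on average of order $h^{-1}\sqrt{\log(1/h)}$ modes.

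Removing such bumps is a classical reason for varying the bandwidth (Silverman, 1986), but the theory has concentrated on estimation error. Terrell and Scott (1992) found that the wide kernels in the tails can spoil the bias. Hall, Hu and Marron (1995) and Giné and Sang (2010) therefore analysed truncated versions, the latter uniformly on sets where $f$ is bounded away from zero. We know of no earlier theorem saying whether the bumps are actually removed.

In this paper, that question is answered for the untruncated Gaussian estimator with its actual, random pilot. Let $H$ be the bandwidth received by an isolated observation, and let $\xi$ be the extreme value index of $f$. Under the smoothness, tail and bandwidth conditions of Section 3, the following are proved.

- If $H$ grows polynomially faster than $n^{\xi}$, the tails contain no mode. If it is polynomially smaller, they contain polynomially many (Theorem 1).
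- For $\xi>0$, the transition occurs when $H$ is smaller than the largest observation by a factor of order $\sqrt{\log n}$. The number of tail modes is then asymptotically Poisson (Theorem 2).
- Above the threshold, and for a narrower range of bandwidths, the estimator has exactly the right number of modes on the whole line (Theorem 3).

For instance, let both bandwidths be of order $n^{-1/5}$. For normal data the threshold is $\alpha=1/4$. With the square root law $\alpha=1/2$ and Student data, the tail modes disappear if and only if there are at least five degrees of freedom.

Two ingredients are familiar from the single bandwidth case: isolated observations create bumps, and the slope must be compared with its noise (see Geshkovski, Rigollet and Sun, 2024). The new difficulty lies where the bandwidth is comparable with the distance over which $f$ changes by a constant factor. There the estimator is not consistent, and its slope has the correct sign because of an integral inequality, Lemma 6.

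Section 2 defines the estimator and Section 3 lists the conditions. The results and their proofs occupy Section 4. Examples are given in Section 5, and Section 6 concludes.

## 2. The variable bandwidth estimator and its modes

Let $X_1,\dots,X_n$ be independent with density $f$, law $P$ and empirical law $P_n$. Let $K$ be the standard normal density and $K_s(d)=s^{-1}K(d/s)$. Fix $\alpha\in[0,1]$ and define

$$\tilde f(x)=\frac1n\sum_{i=1}^nK_b(x-X_i),\qquad s_i=h\tilde f(X_i)^{-\alpha},\qquad f_n(x)=\frac1n\sum_{i=1}^nK_{s_i}(x-X_i).$$

A mode is a local maximum. The mode estimator $\theta_n$ is a global maximizer of $f_n$. Since $\tilde f(X_i)\ge K(0)/(nb)$,

$$s_i\le H:=h\{nb/K(0)\}^{\alpha}. \tag{1}$$

The slope is given by

$$-f_n'(x)=\frac1n\sum_{i=1}^n\psi(x-X_i,s_i),\qquad \psi(d,s)=ds^{-3}K(d/s). \tag{2}$$

Observations to the left of $x$ contribute positively to this sum, so any of them may be discarded when proving that $f_n'(x)<0$. We also use the bound

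$$|K_s^{(j)}(d)|\le C\max(s,|d|)^{-j-1},\qquad j=0,1,2. \tag{3}$$

## 3. Conditions

**Condition 1.** The density $f$ is positive and twice continuously differentiable on $\mathbb R$. It has finitely many critical points, and $f''\ne0$ at each of them.

Fix $A$ such that all critical points lie in $(-A,A)$. Let $S_n$ be the number of modes of $f_n$ outside $[-A,A]$.

**Condition 2.** The function $\ell=-f/f'$ satisfies $\ell'(x)\to\rho_\pm\in[0,1)$ as $x\to\pm\infty$.

This is a von Mises condition. Put $\bar\rho=\max(\rho_+,\rho_-)$ and $\xi=\bar\rho/(1-\bar\rho)$. The normal and logistic densities have $\xi=0$. The Student density with $\nu$ degrees of freedom has $\xi=1/\nu$.

**Condition 3.** The bandwidths $h$ and $b$ may depend on the data. They satisfy $\log h/\log n\to-\gamma$ and $\log b/\log n\to-\beta$ in probability, where

$$0<\gamma<1/3,\qquad \gamma/2<\beta<1-2\gamma .$$

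It follows that $H=n^{\tau+o_P(1)}$, where

$$\tau=\alpha(1-\beta)-\gamma .$$

## 4. Main Results

Conditions 1–3 are assumed throughout. The abbreviation w.h.p. means with probability tending to one. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. Statements about the right tail are written with $\rho=\rho_+$, and they apply to the left tail by reflection.

We work on an event $\Omega_n$ on which the two limits in Condition 3 hold up to a deterministic $o(1)$ and, for all intervals $I$,

$$|P_n(I)-P(I)|\le(\log n)^2\{(P(I)/n)^{1/2}+1/n\}. \tag{4}$$

This event occurs w.h.p. To obtain (4), apply Bernstein's inequality to the $O(n^2)$ intervals whose endpoints are quantiles of orders $k/n$, and place any other interval between two of them. All $o(1)$ terms are uniform on $\Omega_n$.

### 4.1 Preliminary estimates

Let $D=\{y:1+\rho y>0\}$, which contains $[-1,\infty)$. Put

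$$p(y)=(1+\rho y)^{-1/\rho},\qquad p_x(y)=f(x+y\ell(x))/f(x),$$

with $p(y)=e^{-y}$ if $\rho=0$. Note that $p_x'(0)=-1$.

**Lemma 1.** As $x\to\infty$, the following hold.

(i) Both $\ell(x)$ and $x$ are of the form $f(x)^{-\rho+o(1)}$, and $P(x,\infty)\sim f(x)\ell(x)/(1-\rho)$.

(ii) Uniformly on compact subsets of $D$, $p_x\to p$, $\ell(x+y\ell(x))/\ell(x)\to p(y)^{-\rho}$, and $p_x',p_x''$ stay bounded.

Moreover, $f''$ is bounded and uniformly continuous, and $\max_i|X_i|\le n^{\xi+\eta}$ w.h.p. for every $\eta>0$.

**Proof.** With $w=-\log f$ we have $d\log\ell/dw=\ell'\to\rho$ and $dx/dw=\ell$. This gives the first two assertions of (i). The third follows by integrating $(f\ell)'=-f(1-\ell')$.

Since $\ell(x)/x\to\rho$, the point $x+y\ell(x)$ tends to infinity for $y\in D$. The mean value theorem then gives $\ell(x+y\ell(x))/\ell(x)\to1+\rho y$. The rest of (ii) follows from

$$(\log p_x)'(y)=-\ell(x)/\ell(x+y\ell(x)),\qquad f''=f(1+\ell')/\ell^2 .$$

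The last identity also shows that $f''\to0$ at infinity. Finally, (i) gives $nP(|X|>n^{\xi+\eta})\to0$. ∎

**Lemma 2.** Let $j\in\{0,1,2\}$, let $W$ be an interval containing $x$, and let $m,\sigma\in[n^{-C},n^C]$ satisfy $nm\sigma\ge1$. Suppose that on $W$

$$f\le Cm,\qquad \sigma/C\le q\le C\sigma,\qquad |q'|\le C,$$

for a continuously differentiable function $q$. Suppose also that numbers $q_i$ satisfy $|q_i/q(X_i)-1|\le\Delta=o(1)$ whenever $X_i\in W$. Then, on $\Omega_n$,

$$\Big|\frac1n\sum_{X_i\in W}K^{(j)}_{q_i}(x-X_i)-\int_WK^{(j)}_{q(u)}(x-u)f(u)\,du\Big|\le n^{o(1)}m\sigma^{-j}\{\Delta+(nm\sigma)^{-1/2}\}.$$

**Proof.** Contributions from outside $I=W\cap[x-\sigma\log n,x+\sigma\log n]$ are negligible. By (4), both $P(I)$ and $P_n(I)$ are at most $n^{o(1)}m\sigma$. Since $|s\,\partial_sK_s^{(j)}|\le Cs^{-j-1}$, replacing $q_i$ by $q(X_i)$ costs at most $n^{o(1)}m\sigma^{-j}\Delta$.

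The function $u\mapsto K^{(j)}_{q(u)}(x-u)1_I(u)$ has total variation $O(\sigma^{-j-1}\log n)$. Integrate it by parts against $P_n-P$ and apply (4) to subintervals of $I$. This gives the second term. ∎

**Lemma 3.** Put $f_b=K_b*f$. On $\Omega_n$, $\sup|\tilde f-f_b|\le n^{o(1)}(nb)^{-1/2}$. Further, fix $\eta>0$ and a large $x_0$. Uniformly in $x\ge x_0$ with $f(x)\ge n^{\beta-1+\eta}$,

$$\Big|\frac{\tilde f(x)}{f(x)}-1\Big|\le n^{o(1)}\Big\{(nbf(x))^{-1/2}+\frac{b^2}{\ell(x)^2}\Big\}=o(1),\qquad \sup_{z\ge x}\tilde f(z)\le2f(x). \tag{5}$$

**Proof.** Apply Lemma 2 at the point $z$ with $j=0$, $q_i=q=\sigma=b$ and $W=[z-b\log n,z+b\log n]$. The contribution from outside $W$ is negligible. The choice $m=1$ gives the first assertion.

For (5), Lemma 1 gives $\ell(x)\ge n^{-o(1)}$. Hence $f\le(1+o(1))f(x)$ on $W$ whenever $z\ge x$, and we may take $m=f(x)$. It remains to note that $f_b(z)\le(1+o(1))f(x)$, and that $f_b(x)/f(x)-1=O(b^2/\ell(x)^2)$ by Taylor's formula and Lemma 1(ii). ∎

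The next lemma is the usual expansion for variable bandwidths, as in Hall (1990).

**Lemma 4.** Let $j\in\{1,2\}$ and $B_1,B_2>0$. Let $\varphi,g$ range over a bounded subset of $C^j[-B_1,B_2]$ with equicontinuous $j$th derivatives, and let $g$ be bounded below by a positive constant. Then, uniformly as $r\to0$,

$$\int_{-B_1}^{B_2}\varphi(y)K^{(j)}_{r/g(y)}(-y)\,dy\to\varphi^{(j)}(0).$$

**Proof.** The integral equals $r^{-j}\int\Phi(rz,z)\,dz$ over $[-B_1/r,B_2/r]$, where

$$\Phi(y,z)=\varphi(y)g(y)^{j+1}K^{(j)}(-zg(y)).$$

Expand $\Phi$ to order $j$ in its first argument. By equicontinuity and Gaussian decay, the remainder contributes $o(1)$, and the other terms may be integrated over $\mathbb R$. For every $y$, the integral $\int z^k\Phi(y,z)\,dz$ equals $0$ if $k<j$ and $j!\,\varphi(y)$ if $k=j$. The result follows. ∎

**Lemma 5.** On $\Omega_n$, $f_n'\to f'$ uniformly on compact sets. If $5\gamma<1$ and $4\gamma+\beta<1$, the same is true of $f_n''\to f''$.

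**Proof.** Let $j=1$ or $2$, and take $W=[x-B,x+B]$. By (3), the observations outside $W$ contribute at most $CB^{-j-1}$ to $f_n^{(j)}(x)$.

Inside $W$, apply Lemmas 2 and 3 with $q=hf_b^{-\alpha}$, $q_i=s_i$, $m=1$ and $\sigma=h$. The error is at most

$$n^{o(1)}h^{-j}\{(nb)^{-1/2}+(nh)^{-1/2}\}=o(1).$$

The integral tends to $f^{(j)}(x)$ by Lemma 4, with $\varphi=f(x+\cdot)$ and $g=f_b(x+\cdot)^\alpha$. Now let $B\to\infty$. ∎

### 4.2 The threshold

The following lemma describes the slope where the bandwidth is $r$ times the local scale $\ell$.

**Lemma 6.** Let $0\le\rho<\alpha\le1$ and

$$J(r)=\int_Dp(y)\,\psi\big(-y,\,rp(y)^{-\alpha}\big)\,dy .$$

Then $\inf_{0<r\le M}J(r)>0$ for every finite $M$.

**Proof.** Put $\kappa=\rho/\alpha$, $c=1/(\alpha r)$ and

$$T(v)=(v^{1-\kappa}-v)/\kappa,$$

read as $-v\log v$ if $\kappa=0$. The function $T$ is concave, with

$$T(0+)=T(1)=0,\qquad T'(1)=-1,\qquad T-vT'=v^{1-\kappa}.$$

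Substitute $v=p(y)^\alpha$, so that $yv=T(v)/\alpha$. Since $1/\alpha\ge1$ and $-T$ has the sign of $v-1$,

$$J(r)=\alpha c^3\int_0^\infty(-T)\,v^{1+1/\alpha-\kappa}K(cT)\,dv\ \ge\ \alpha c\,(I_1-I_2), \tag{6}$$

where

$$I_1=c^2\int_1^\infty(-T)v^{2-\kappa}K(cT)\,dv,\qquad I_2=c^2\int_0^1Tv^{2-\kappa}K(cT)\,dv .$$

*Lower bound for $I_1$.* On $v\ge1$ let $t=-T$, which increases from $0$ to $\infty$. We have $t'(1)=1$ and $t''=(1-\kappa)v^{-1-\kappa}\le(v^{1-\kappa})'$. Hence $t'\le v^{1-\kappa}\le v$, and so $v^2\ge1+2t$. Therefore $v^{2-\kappa}dv\ge\sqrt{1+2t}\,dt$, and

$$c\{I_1-K(0)\}\ge\int_0^\infty\frac{2y^2K(y)}{1+\sqrt{1+2y/c}}\,dy\ge\frac1{1+\sqrt{1+3.2/c}}. \tag{7}$$

The last step is Jensen's inequality, since $2y^2K(y)$ is a density on $(0,\infty)$ with mean $4K(0)<1.6$. For $c\ge\sqrt2$ the right side exceeds $0.35$.

*Upper bound for $I_2$.* Write $v^{2-\kappa}=v(T-vT')$ and integrate the term containing $T'$ by parts. This gives

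$$I_2-K(0)=\int_0^1v(c^2T^2-2)K(cT)\,dv\le\int_0^1vL(cT)\,dv,$$

where $L(y)=(y^2-2)_+K(y)$. Since $0\le T\le1$ on $(0,1)$, the last integral vanishes for $c\le\sqrt2$.

For larger $c$ we use

$$\int_0^\infty L=\sqrt2K(\sqrt2)-\int_{\sqrt2}^\infty K<0.13,\qquad \sup_{y>0}yL(y)<\tfrac14 ,$$

the supremum being attained at $y^2=(5+\sqrt{17})/2$.

Put $w=-\log v$. As a function of $w$, $-T'$ is concave, equals $1$ at $w=0$, and is nonnegative at $w=1$. Thus $-T'\ge1-w$ on $[0,1]$. For $w\le1/2$ this gives $v/|T'|\le2e^{-1/2}<1.22$. For $w>1/2$, the inequality $T\ge vw$ gives $vL(cT)\le1/(4cw)$. Since $\int_{1/2}^\infty w^{-1}e^{-w}dw<0.6$,

$$c\{I_2-K(0)\}\le1.22\times0.13+0.6/4<0.31. \tag{8}$$

By (6)–(8), $J(r)\ge\alpha\min\{0.04,\,(1+\sqrt{1+3.2\alpha M})^{-1}\}$ for $r\le M$. ∎

**Lemma 7.** Suppose that $\tau>\bar\rho(1-\beta)$. For every $\eta>0$, w.h.p.,

$$xf_n'(x)<0\qquad\text{whenever }A\le|x|\le n^{\tau-\eta}.$$

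**Proof.** Consider the right tail. The hypothesis gives $\alpha>\rho$ and $t_*:=\gamma/(\alpha-\rho)<1-\beta$. We may assume that $\eta<1-\beta-t_*$. Put

$$s(x)=hf(x)^{-\alpha},\qquad r(x)=s(x)/\ell(x).$$

For large $x$ the function $r$ is increasing, because $(\log r)'=(\alpha-\ell')/\ell$. If $f(x)=n^{-t}$ with $t$ bounded, Lemma 1 gives

$$\ell(x)=n^{\rho t+o(1)},\qquad r(x)=n^{(\alpha-\rho)(t-t_*)+o(1)}. \tag{9}$$

*Step 1: wide kernels.* Let $M_0\ge1$ be a constant to be chosen. Define $u_0,u_1$ by $r(u_0)=M_0$ and $f(u_1)=n^{\beta-1+\eta}$. Then $u_0\to\infty$, and $u_0<u_1$ by (9). Take $u\in[u_0,u_1]$ and $x=u+s(u)$.

If $X_i\in[u-\ell(u),u]$, then $x-X_i\in[s(u),2s(u)]$. Also $s_i$ is within constant factors of $s(u)$, by (5) and Lemma 1. By (4), this interval has empirical mass at least $f(u)\ell(u)/2$. Its contribution to (2) is therefore at least

$$c_1f(u)\ell(u)/s(u)^2,$$

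where $c_1>0$ does not depend on $M_0$.

If $X_i>x$, then $s_i\ge s(u)/2$ by (5). These observations lie beyond $u+M_0\ell(u)$. By (3), (4) and Lemma 1, their contribution is at most

$$C\{p(M_0)^{1-\rho}+o(1)\}f(u)\ell(u)/s(u)^2$$

in absolute value, where $C$ does not depend on $M_0$. Fix $M_0$ so that $Cp(M_0)^{1-\rho}<c_1$. Then

$$f_n'<0\quad\text{on }[u_0+s(u_0),\,u_1+s(u_1)]. \tag{10}$$

*Step 2: narrow and intermediate kernels.* By Lemma 1, $r(u_0+s(u_0))\to M_0p(M_0)^{\rho-\alpha}$. Fix $M$ larger than this limit. We show that $f_n'(x)<0$ whenever $r(x)\le M$ and $x$ exceeds a constant $x_1$. In this step $f,\ell,s,r$ without arguments are evaluated at $x$.

Let $c_0=\min\{1,\inf_{0<r'\le M}J(r')\}$, which is positive by Lemma 6. We use the window $W=[x-B_1\ell,x+B_2\ell]$, with $B_1$ and $B_2$ chosen as follows.

The function $\psi(d,\sigma)$ increases with $\sigma$ when $d\ge\sqrt3\,\sigma$. So near the left end of $D$, the integrand of $J(r')$ is dominated by that of $J(M)$ for all $r'\le M$. Choose $B_1>0$, with $-B_1\in D$, so that $y<-B_1$ contributes at most $c_0/4$ to each such $J(r')$.

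By (3), (4) and Lemma 1, the observations to the right of $W$ contribute at most

$$CP_n(x,\infty)/(B_2\ell)^2\le C'f/(B_2^2\ell)$$

to (2) in absolute value. Choose $B_2$ so that this is at most $c_0f/(4\ell)$. The observations to the left of $W$ are discarded.

Next,

$$\int_Wf(u)\psi(x-u,s(u))\,du=\frac f\ell J_x(r),\qquad J_x(r'):=\int_{-B_1}^{B_2}p_x(y)\psi\big(-y,r'p_x(y)^{-\alpha}\big)dy .$$

By Lemma 4, $J_x(r')\to-p_x'(0)=1$ as $r'\to0$, uniformly in large $x$. Thus $J_x(r')\ge1/2$ for $r'\le r_0$, say. On $[r_0,M]$, $J_x$ converges uniformly as $x\to\infty$ to the same integral with $p$ in place of $p_x$. That integral is at least $3c_0/4$, since omitting $y>B_2$ removes only negative terms from $J$. Hence, for a suitable $x_1$,

$$J_x(r')\ge c_0/2\qquad\text{for all }x\ge x_1,\ r'\le M .$$

It remains to compare the sum over $W$ with the integral. Write $f=n^{-t}$. By (9), $0\le t\le t_*+o(1)$. Consider

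$$Q_1=nbfr^2,\qquad Q_2=r\ell^2/b^2,\qquad Q_3=nf\ell r^3 .$$

Up to $o(1)$, each $\log Q_k/\log n$ is an affine function of $t$, with these end values:

| | $Q_1$ | $Q_2$ | $Q_3$ |
|---|---|---|---|
| $t=0$ | $1-\beta-2\gamma$ | $2\beta-\gamma$ | $1-3\gamma$ |
| $t=t_*$ | $1-\beta-t_*$ | $2\beta+2\rho t_*$ | $1-(1-\rho)t_*$ |

All six are positive, so each $Q_k$ exceeds a fixed positive power of $n$.

Apply Lemma 2 with $j=1$, $m=f$, $\sigma=s$, $q=s(\cdot)$, $q_i=s_i$, and $\Delta$ given by (5). It applies because $s'(\cdot)=\alpha r(\cdot)$ is bounded on $W$ and $nfs=Q_3/r^2\ge1$. The error is at most

$$n^{o(1)}\frac f\ell\big(Q_1^{-1/2}+Q_2^{-1}+Q_3^{-1/2}\big)=o(f/\ell).$$

Consequently $-f_n'(x)\ge\{c_0/4-o(1)\}f/\ell>0$.

*Step 3: conclusion.* Lemma 5 covers $[A,x_1]$, and Step 2 covers $[x_1,u_0+s(u_0)]$. Equation (10) covers the rest up to $s(u_1)=n^{\tau-\alpha\eta+o(1)}$. Since $\eta$ can be taken arbitrarily small, the lemma follows. ∎

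Call an observation *$d$-isolated* if no other observation is within distance $d$ of it.

**Lemma 8.** (i) If $X_j$ is $d$-isolated and $d\ge3H\sqrt{\log n}$, then $f_n$ has a mode in $(X_j-d/2,X_j+d/2)$.

(ii) Let $-1<\omega<\xi$ and $\eta>0$. W.h.p. at least $n^{\bar\rho-(1-\bar\rho)\omega-\eta}$ observations are $n^\omega$-isolated and satisfy $A+n^\omega<|X_i|\le n^{\bar\rho(1+\omega)+\eta}$.

**Proof.** (i) The points $X_j\pm d/2$ are at distance at least $d/2\ge H$ from every observation. Since $K_s(d/2)$ increases with $s$ on $(0,d/2]$, (1) gives

$$f_n(X_j\pm d/2)\le K_H(d/2)\le K(0)H^{-1}n^{-9/8}<K(0)/(nH)\le f_n(X_j).$$

(ii) By reflection, assume that $\rho=\bar\rho$. For small $\delta>0$, let $f(z)=n^{-1-\omega-\delta}$ and $I=[z,z+\ell(z)]$. By Lemma 1, both $z$ and $\ell(z)$ are $n^{\rho(1+\omega+\delta)+o(1)}$, and

$$nP(I)=n^{\rho-(1-\rho)(\omega+\delta)+o(1)}.$$

As $\omega<\xi$, the last exponent is positive for small $\delta$, and $n^\omega=o(\ell(z))$.

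The expected number of observations in $I$ that are not $n^\omega$-isolated is at most

$$nP(I)\cdot4n^{1+\omega}f(z)=4n^{-\delta}\,nP(I).$$

By Markov's inequality and (4), w.h.p. at least $nP(I)/2$ observations in $I$ are $n^\omega$-isolated. Take $\delta<\eta$. ∎

**Theorem 1.** Under Conditions 1, 2 and 3, the following hold.

(i) If $\tau>\xi$, then w.h.p. $f_n'$ has no zero outside $(-A,A)$. In particular, $S_n=0$ w.h.p.

(ii) If $\tau<\xi$, then for every $\eta>0$, w.h.p.,

$$S_n\ge n^{(\xi-\tau)/(1+\xi)-\eta}.$$

**Proof.** (i) Since $\xi\ge\bar\rho(1-\beta)$, Lemma 7 applies. For $2\eta<\tau-\xi$, all observations lie in $(-n^{\tau-\eta},n^{\tau-\eta})$ w.h.p., by Lemma 1. Outside this interval all the terms of (2) have the sign of $x$.

(ii) Apply Lemma 8 with $\omega$ slightly larger than $\tau$. The intervals obtained in Lemma 8(i) are disjoint and lie outside $[-A,A]$. Finally, $\bar\rho-(1-\bar\rho)\tau=(\xi-\tau)/(1+\xi)$. ∎

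### 4.3 The Poisson limit

Suppose now that $\xi>0$, and define

$$G(x)=P(|X|>x),\qquad \mu=\beta+\bar\rho(1-\beta),\qquad R=H\sqrt{2\mu\log n}.$$

The radius $R$ has a simple meaning. About $n^\mu$ observations receive a bandwidth close to $H$, and their combined Gaussian tails hide any single observation out to distance $R$.

**Theorem 2.** Under Conditions 1, 2 and 3, let $\xi>0$ and suppose that $nG(R)\to\Lambda\in[0,\infty]$ in probability.

(i) If $\Lambda<\infty$, then w.h.p.

$$S_n=\#\{i:|X_i|>R\},$$

and $S_n$ converges in distribution to the Poisson law with mean $\Lambda$. If $\Lambda=0$, then w.h.p. $f_n'$ has no zero outside $(-A,A)$.

(ii) If $\Lambda=\infty$, then $S_n\to\infty$ in probability.

**Proof.** By Lemma 1, $G$ is regularly varying with index $-1/\xi$. Define $a_n$ by $nG(a_n)=1$. Then $a_n=n^{\xi+o(1)}$ and $R/a_n\to\Lambda^{-\xi}$ in probability.

The points $|X_i|/a_n$ converge in distribution on $(0,\infty]$ to a Poisson process with mean $x^{-1/\xi}$ on $(x,\infty]$ (Resnick, 1987, Proposition 3.21). The points of this process are distinct. Hence, for fixed $k$, each of the $k$ observations largest in absolute value is $d_n$-isolated w.h.p. whenever $d_n/a_n\to0$ in probability.

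If $\Lambda=\infty$, then $H\sqrt{\log n}=o_P(a_n)$, and (ii) follows from Lemma 8(i). If $\tau>\xi$, then $\Lambda=0$ and Theorem 1(i) applies. It remains to treat $\Lambda<\infty$ with $\tau=\xi$.

*Step 1.* We claim that for every $\varepsilon\in(0,1)$, w.h.p.,

$$xf_n'(x)<0\qquad\text{for }A\le|x|\le(1-\varepsilon)R. \tag{11}$$

Let $\delta>0$ be small, and in particular let $\bar\rho(1-\beta)+3\delta<\xi$. By Lemma 7 and reflection, it suffices to consider $n^{\xi-\delta}\le x\le(1-\varepsilon)R$.

Apply Lemma 8(ii) with $\omega=\delta-\beta$ and $\eta=\delta$. It gives at least $n^{\mu-2\delta}$ observations that are $n^{\delta-\beta}$-isolated and satisfy $|X_i|=o(x)$. For these, $nb\tilde f(X_i)-K(0)$ is negligible, so $s_i=H(1+o(1))$. For each of them,

$$\psi(x-X_i,s_i)\ge n^{-\delta-\mu(1-\varepsilon)^2+o(1)}H^{-2}.$$

Together they contribute at least $n^{\mu\varepsilon-3\delta+o(1)}H^{-2}$ to $-nf_n'(x)$.

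By (4), at most $n^{\delta/\xi+o(1)}$ observations exceed $x$. All of them lie beyond the point of the right tail where $f=n^{\beta-1+\delta}$. By (5), they have $s_i\ge Hn^{-\delta+o(1)}$. By (3), their total contribution is at most $n^{2\delta+\delta/\xi+o(1)}H^{-2}$ in absolute value. Thus (11) holds if $\delta(5+1/\xi)<\mu\varepsilon$.

If $\Lambda=0$, then all observations lie in $(-R/2,R/2)$ w.h.p., and (11) completes the proof. From now on let $0<\Lambda<\infty$.

*Step 2.* With limiting probability $1-O(\varepsilon)$, no $|X_i|$ lies in $[(1-\varepsilon)R,(1+\varepsilon)R]$. We work on this event, and call $X_j$ an outlier if $|X_j|>R$.

By (1), $f_n''>0$ at every point farther than $H$ from all observations. Also $H=o(R)$. Using (11) with $\varepsilon/2$, we see that every mode outside $[-A,A]$ lies within $H$ of an outlier.

There are $O_P(1)$ outliers. Each is separated from all other observations by a distance $d$ with $d/H\to\infty$ in probability, and so has $s_j/H\to1$. It suffices to prove that, for each outlier,

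$$nHf_n(X_j+Hz)\to K(z)\quad\text{in }C^2[-1,1]\text{, in probability.} \tag{12}$$

Indeed, $K'$ has a single, simple zero in $[-1,1]$, so (12) gives exactly one mode within $H$ of $X_j$.

The term $i=j$ converges to $K$. For $i\ne j$, put $y_i=|X_j+Hz-X_i|/s_i$. Since $|X_j+Hz-X_i|\ge H$, the $i$th term and its first two derivatives in $z$ are bounded by $Cy_i^5K(y_i)$. These terms are divided into three groups, with $\delta=\mu\varepsilon/3$.

- There are $O_P(1)$ observations with $|X_i|>\varepsilon R/2$. For each of them, $y_i\to\infty$ in probability.
- If $|X_i|\le\varepsilon R/2$ and $f(X_i)\ge n^{\beta-1+\delta}$, Lemma 3 gives $s_i\le Hn^{-\alpha\delta+o(1)}$. As $\alpha>0$, these terms are negligible.
- By Lemma 1 and (4), at most $n^{\mu+\delta+o(1)}$ observations remain. They satisfy $y_i\ge(1+\varepsilon/3)\sqrt{2\mu\log n}$, so their total is at most $n^{\delta-2\mu\varepsilon/3+o(1)}\to0$.

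This proves (12). Letting $\varepsilon\to0$ shows that w.h.p. $S_n$ equals the number of outliers. That number has the stated Poisson limit, because $R/a_n\to\Lambda^{-\xi}$. ∎

### 4.4 Uniqueness of the estimated mode

The variable bandwidth mean shift iteration of Comaniciu, Ramesh and Meer (2001) is

$$x_{k+1}=\frac{\sum_iw_i(x_k)X_i}{\sum_iw_i(x_k)},\qquad w_i(x)=s_i^{-3}K\Big(\frac{x-X_i}{s_i}\Big).$$

**Theorem 3.** Under Conditions 1, 2 and 3, let $5\gamma<1$ and $4\gamma+\beta<1$, and let $N$ be the number of modes of $f$.

(i) W.h.p. $f_n$ has exactly $N+S_n$ modes on $\mathbb R$.

(ii) Suppose that $f$ has a single mode $\theta$, and that either $\tau>\xi$ or Theorem 2 applies with $\Lambda=0$. Then $\theta_n\to\theta$ in probability. Moreover, w.h.p. $\theta_n$ is the only zero of $f_n'$, and the mean shift iteration converges to $\theta_n$ from every starting point.

**Proof.** By Lemma 5, $f_n'\to f'$ in $C^1[-A,A]$. The zeros of $f'$ are simple and interior. So w.h.p. $f_n'$ has exactly one zero, of the same type, in a small neighbourhood of each, and no other zero in $[-A,A]$. Together with Theorems 1 and 2, this proves everything except the last assertion.

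For that we use the standard ascent argument. Put $\bar w=n^{-1}\sum_iw_i$. Then $x_{k+1}-x_k=f_n'(x_k)/\bar w(x_k)$, and convexity of the exponential gives

$$f_n(x_{k+1})-f_n(x_k)\ge\tfrac12\bar w(x_k)(x_{k+1}-x_k)^2 .$$

After one step, the iterates stay in the convex hull of the data, where $\bar w$ is bounded above and away from zero. Hence $f_n'(x_k)\to0$, and $\theta_n$ is the only possible limit point. ∎

## 5. Examples

Let $h$ and $b$ be of exact orders $n^{-\gamma}$ and $n^{-\beta}$. For normal data, Theorem 1 places the threshold at $\alpha=\gamma/(1-\beta)$.

For Student data, $S_n=0$ w.h.p. if and only if $\nu\tau\ge1$. The case of equality follows from Theorem 2, since $nG(R)$ is then of order $(\log n)^{-\nu/2}$. Table 1 lists three choices of bandwidths.

**Table 1. Thresholds for the absence of modes in the tails**

| $\gamma$ | $\beta$ | Normal data: critical $\alpha$ | Student data, $\alpha=1/2$ |
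|---|---|---|---|
| $1/5$ | $1/5$ | $1/4$ | $\nu\ge5$ |
| $1/7$ | $1/7$ | $1/6$ | $\nu\ge7/2$ |
| $1/9$ | $2/9$ | $1/7$ | $\nu\ge18/5$ |

The first row includes the normal reference bandwidth used by Salha (2009), when the variance is finite and the pilot bandwidth has the same order. The other two rows also satisfy the assumptions of Theorem 3. In those rows, the square root law gives an exactly unimodal estimate from normal data w.h.p., while the single bandwidth $h$ gives at least $n^{\gamma-\eta}$ modes for every $\eta>0$.

Two limitations of the method follow from Theorem 1(ii). First, $\tau<\alpha\le1$. So the square root law always leaves a diverging number of modes when $\xi\ge1/2$, and no $\alpha\in[0,1]$ removes them for Cauchy data.

Second, suppose that the pilot is clipped from below at a positive constant, a common way of controlling the bias. Then all bandwidths are $O(h)$. The proof of Theorem 1(ii) uses only an upper bound on the $s_i$, so it applies with $\tau=-\gamma$. The clipped Gaussian estimator therefore has a diverging number of modes for every density satisfying Conditions 1 and 2.

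## 6. Conclusion

Under Conditions 1–3, the false tail modes of the Gaussian variable bandwidth estimator are governed by the sign of $\alpha(1-\beta)-\gamma-\xi$. For polynomial tails, the transition has been resolved down to a Poisson limit. Above the threshold, and with the bandwidths of Theorem 3, the estimate of a unimodal density has a single critical point w.h.p., and mean shift finds it from any start. The boundary case $\tau=\xi=0$ is not settled here, and the lower bound in Theorem 1(ii) is not claimed to give the exact growth rate.

## References

[1]. Abramson, I. S., (1982). *On bandwidth variation in kernel estimates: a square root law.* The Annals of Statistics. 10. 1217-1223.

[2]. Comaniciu, D., Ramesh, V. and Meer, P., (2001). *The variable bandwidth mean shift and data-driven scale selection.* Proceedings of the Eighth IEEE International Conference on Computer Vision. 1. 438-445.

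[3]. Geshkovski, B., Rigollet, P. and Sun, Y., (2024). *On the number of modes of Gaussian kernel density estimators.* arXiv:2412.09080.

[4]. Giné, E. and Sang, H., (2010). *Uniform asymptotics for kernel density estimators with variable bandwidths.* arXiv:1007.4350.

[5]. Hall, P., (1990). *On the bias of variable bandwidth curve estimators.* Biometrika. 77. 529-535.

[6]. Hall, P., Hu, T. C. and Marron, J. S., (1995). *Improved variable window kernel estimates of probability densities.* The Annals of Statistics. 23. 1-10.

[7]. Hall, P. and York, M., (2001). *On the calibration of Silverman's test for multimodality.* Statistica Sinica. 11. 515-536.

[8]. Mammen, E., (1995). *On qualitative smoothness of kernel density estimates.* Statistics. 26. 253-267.

[9]. Mammen, E., Marron, J. S. and Fisher, N. I., (1992). *Some asymptotics for multimodality tests based on kernel density estimates.* Probability Theory and Related Fields. 91. 115-132.

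[10]. Parzen, E., (1962). *On estimation of a probability density function and mode.* The Annals of Mathematical Statistics. 33. 1065-1076.

[11]. Resnick, S. I., (1987). *Extreme values, regular variation, and point processes.* Springer.

[12]. Salha, R. B., (2009). *Variable bandwidth kernel estimator of the mode.* Electronic Journal of Applied Statistical Analysis. 2. 11-21.

[13]. Silverman, B. W., (1986). *Density estimation for statistics and data analysis.* Chapman and Hall.

[14]. Terrell, G. R. and Scott, D. W., (1992). *Variable kernel density estimation.* The Annals of Statistics. 20. 1236-1265.
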